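\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Computational Cost of Occlusion in\\
Maximum Entropy Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum entropy inverse reinforcement learning (IRL) is a convex problem
when the expert is fully observed. Arora, Doshi and Banerjee gave an online
method for occluded demonstrations, together with a bound on its
log-likelihood loss. We determine how small any method that returns reward
weights can make this loss in limited time. For weights in $[0,1]^K$ and
deterministic two-action tasks of horizon $T$, ignoring the data gives loss
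at most $T\ln 2$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method
improves this bound by a constant factor, even if the expert follows the
model exactly and only one bit of each trajectory is hidden. For nonnegative
weights that sum to one, we find the optimal running time under the
randomized gap exponential time hypothesis. For each fixed discount factor
$\gamma\in[1/2,1)$ and each sufficiently small fixed loss $\varepsilon$, it is
$N^{\Theta((1-\gamma)^{-2}\varepsilon^{-1/2})}$ on instances of size $N$ when
the expert follows the model, and
$N^{\Theta((1-\gamma)^{-2}\varepsilon^{-1})}$ for arbitrary demonstrations.
The first of these exponents is attained by a new method.
\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL)~\cite{Ng00} seeks a reward function
that accounts for the behavior of an observed expert. A learner with a fixed
vantage point often sees only part of that behavior, because some states are
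occluded. Bogert et al.~\cite{Bogert16} handle the missing steps by combining
maximum entropy IRL~\cite{Ziebart08} with expectation-maximization (EM).
Arora, Doshi and Banerjee~\cite{ADB18,ADB21} make this latent maximum entropy
(LME) method incremental, so that it can meet the deadlines of an online
application. They also bound its \emph{log-likelihood loss}: the amount by
which the learned weights explain the demonstration worse than the expert's
own weights do.

That bound is stated in terms of data, whereas the reason for learning
online is a shortage of time. With unlimited time the loss is never an
obstacle, since a global maximizer of the likelihood has loss at most zero.
How far the guarantee can be improved is therefore a computational question.
Mai et al.~\cite{Mai19} show how to evaluate the likelihood of incomplete
trajectories and its gradient efficiently, and fast statistical rates are
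known for fully observed IRL~\cite{SK26}. We know of no earlier result on the
time needed to approach the best likelihood under occlusion.

In this paper, we answer the question for the two sets of weights that occur
in~\cite{ADB18}. The theorems there allow any weights in $[0,1]^K$. For this
set, we prove that one hidden bit per trajectory leaves polynomial-time
methods with essentially the worst-case guarantee of a learner that ignores
the demonstration, unless $\mathrm{NP}=\mathrm{RP}$
(Theorem~\ref{thm:bit}). The data in this result come from the model itself.

The M-step in~\cite{ADB18} uses normalized exponentiated gradient descent,
and the true weights in the experiments sum to one. For such
\emph{normalized} weights, every fixed loss $\varepsilon$ is attainable in
polynomial time at a fixed discount factor $\gamma$. Assuming the randomized
gap exponential time hypothesis (Gap-ETH), we determine the degree of the
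polynomial up to an absolute constant factor, for $\gamma\ge1/2$ and small
$\varepsilon$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). With
$H=1/(1-\gamma)$, the degrees are as follows.

\begin{center}
\begin{tabular}{lc}
\toprule
Demonstration & Optimal exponent of the running time\\
\midrule
Fully observed (convex programming) & $O(1)$\\
Occluded, drawn from the model & $\Theta(H^2/\sqrt{\varepsilon})$\\
Occluded, arbitrary & $\Theta(H^2/\varepsilon)$\\
\bottomrule
\end{tabular}
\end{center}

The last row is achieved by exhaustive search over sparse weight vectors.
The middle row is achieved by a new method, which corrects each sparse
vector by solving one convex program. The lower bounds apply to batch and
incremental methods alike.

\section{Background on IRL}

We recall the model and the guarantee under study, and then the results from
complexity theory that we use.

\subsection{Maximum Entropy IRL}

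The learner knows a finite MDP except for its reward function. The available
actions may depend on the state. There are $K$ features
$\phi_k(s,a)\in[0,1]$, a horizon $T$, and a rational discount factor
$\gamma\in(0,1)$. A trajectory $X=(\langle s,a\rangle_t)_{t=1}^T$ has the
feature vector
\[
\Phi(X)=\sum_{t=1}^T\gamma^t\phi(\langle s,a\rangle_t)\in[0,H]^K,
\qquad H=\frac1{1-\gamma}.
\]
Following Ziebart et al.~\cite{Ziebart08}, weights $\theta$ induce the
distribution
\begin{equation}\label{eq:model}
P_\theta(X)=b(X)\,e^{\theta\cdot\Phi(X)}/Z(\theta),
\end{equation}
where $b(X)$ is the product of the start and transition probabilities along
$X$, and $Z(\theta)$ normalizes. We call the MDP \emph{deterministic} if it
has one start state and deterministic transitions. In that case $b(X)=1$ for
every feasible trajectory, and~\eqref{eq:model} is exactly the maximum
entropy distribution with its feature expectations. All our lower bounds use
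deterministic MDPs and binary features.

\subsection{IRL under Occlusion}

A known set of states is occluded. The observed trajectory $Y$ is obtained
from $X$ by blanking each state-action pair whose state is occluded, and
$P_\theta(Y)$ is the total probability of the completions of $Y$. For a
demonstration $\Ycal=(Y_1,\dots,Y_n)$ and expert weights $\theta_E$, let
\[
LL(\theta|\Ycal)=\frac1n\sum_{i=1}^n\ln P_\theta(Y_i),\qquad
\Loss(\theta)=LL(\theta_E|\Ycal)-LL(\theta|\Ycal).
\]
Dynamic programming computes $P_\theta(Y)$, $\E_\theta[\Phi]$ and
$\E_\theta[\Phi|Y]$, and samples from $P_\theta$, in polynomial time. We
suppress the exponentially small rounding errors of these operations.
Divergences and distances between distributions always refer to observed
trajectories. Without occlusion, $LL$ is concave in $\theta$.

Incremental LME keeps a running average of imputed feature vectors
$\E_\theta[\Phi|Y]$ and refits $\theta$ in each session. Theorem~2
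of~\cite{ADB18} bounds its loss by $\varepsilon+2K\varepsilon_{sampling}$,
where $\varepsilon_{sampling}$ bounds the difference between the imputed and
the actual feature averages. The stated confidence approaches one with
polynomially many trajectories and sampled completions. However, completions
are drawn under the learner's estimate. Drawing more of them removes sampling
noise, but not the discrepancy between that estimate and $\theta_E$. We ask
whether any efficient method can do without an assumption on this discrepancy.

\subsection{Hardness of Fitting Models}\label{sec:tools}

Abe and Warmuth~\cite{AW92} and Tosh and Dasgupta~\cite{TD18} prove that
likelihood maximization on arbitrary data is hard for probabilistic automata
and Gaussian mixtures, respectively. For data drawn from the model, we follow
the plan of Pitt and Valiant~\cite{PV88}: the reduction simulates the data
without knowing the parameters that generate them.

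Maurey's sampling argument~\cite{Pisier81} approximates points of a simplex
by sparse ones. Lipton et al.~\cite{LMM03} and Barman~\cite{Barman15} turn
such approximations into search algorithms for games. Aaronson et
al.~\cite{AIM14} and Braverman et al.~\cite{BKW15} show that searches of this
kind can be nearly optimal, by grouping the clauses of a formula; see also
Dinur and Manurangsi~\cite{DM18}. We borrow both the sampling argument and the
grouping. Our reductions start from the following theorem and hypothesis.

\medskip\noindent\textbf{Label Cover}~\cite{ALMSS98,Raz98,Feige98}.
An instance is a simple bipartite graph $(U,V,\mathcal E)$ in which all
vertices of $U$ have the same positive degree, with a map
$\pi_e:[q]\to[q]$ for each edge. A labeling $\sigma:U\cup V\to[q]$ satisfies
$e=(u,v)$ if $\pi_e(\sigma_u)=\sigma_v$. For every $\eta>0$ there is a $q$ for
which it is NP-hard to distinguish instances where some labeling satisfies
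all edges from those where none satisfies more than an $\eta$ fraction.

\medskip\noindent\textbf{Randomized Gap-ETH}~\cite{Dinur16,MR17}.
There are constants $c_0,\eta_0\in(0,1)$ and $D\ge1$ with the following
property. Consider 3-CNF formulas with $m$ clauses in which each variable
occurs at most $D$ times. No bounded-error randomized algorithm with running
time $O(2^{c_0m})$ distinguishes satisfiable formulas from \emph{far} ones, in
which every assignment violates at least $\eta_0m$ clauses. Bounding the
occurrences loses no generality~\cite{PY91}. We treat $c_0,\eta_0,D$ as
absolute constants.

\section{The Cost of Occlusion}

We first define what a method must achieve, then give the lower bounds, and
finally present methods that match them. Complete proofs are in the
supplementary sections that follow the references.

\subsection{Framework}

An \emph{instance} consists of the MDP, its features, the occluded states and
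the horizon. Its size $N$ is the length of an explicit tabular description,
with $T$ in unary. The weights lie in a set $\Theta$, either $[0,1]^K$ or the
simplex $\Delta_K=\{\theta\ge0:\sum_k\theta_k=1\}$. Methods may be randomized.

\begin{defn}[Attaining a loss]\label{def:attain}
A method attains loss $\varepsilon$ over $\Theta$ in time $f$ if, for every
instance and every $\theta_E\in\Theta$, it does the following. It chooses a
number $n\ge K$, reads $n$ independent observed trajectories from
$P_{\theta_E}$, and halts within $f(N)$ steps. With probability at least
$2/3$, it returns $\theta\in\Theta$ with $\Loss(\theta)\le\varepsilon$.
\end{defn}

For an incremental method, the time is summed over all sessions. The
condition $n\ge K$ rules out fitting a very short demonstration. For
$\varepsilon\le1$, the confidence bounds in~\cite{ADB18} already need more than
$K^2$ trajectories.

\begin{defn}[Fitting arbitrary demonstrations]\label{def:fit}
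A method fits arbitrary demonstrations to within $\varepsilon$ if, given any
list $\Ycal$ of feasible observed trajectories, it returns with probability
at least $2/3$ a $\theta\in\Theta$ with
$LL(\theta|\Ycal)\ge\max_{\theta'\in\Theta}LL(\theta'|\Ycal)-\varepsilon$.
Here $N$ includes the length of $\Ycal$.
\end{defn}

\subsection{Lower Bounds}

In a deterministic MDP with two actions, $\theta=0$ gives every feasible
observed trajectory probability at least $2^{-T}$. Since
$LL(\theta_E|\Ycal)\le0$, we have $\Loss(0)\le T\ln2$ for every demonstration.
Our first result says that this guarantee is essentially optimal.

\begin{thm}[One hidden bit]\label{thm:bit}
Fix $\gamma\in(0,1)$ and $\lambda\in(0,1)$. Consider deterministic instances
with two actions and binary features, in which every trajectory has at most
one occluded step and every observed trajectory has at most two completions.
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method attains loss
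$(1-\lambda)T\ln2$ over $[0,1]^K$ on these instances. The same holds if the
goal in Definition~\ref{def:attain} is replaced by total variation distance
at most $1-\lambda$ between $P_\theta$ and $P_{\theta_E}$.
\end{thm}

The hard instances have $T=\Theta(\log N)$, so the unavoidable loss grows
without bound. In particular, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial
number of trajectories, sampled completions, EM iterations or restarts makes
the loss of incremental LME small on all of them. The statement about total
variation shows that this is not merely an effect of the logarithm on a few
badly predicted trajectories. Revealing the hidden bit would make the
problem convex.

The construction uses many features with weight one. Normalized weights
exclude this, and the question becomes quantitative.

\begin{thm}[Time needed for normalized weights]\label{thm:lower}
Assume randomized Gap-ETH. There are absolute constants $c,\varepsilon_0>0$
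such that, for every fixed $\gamma\in[1/2,1)$ and
$\varepsilon\in(0,\varepsilon_0]$, the following hold over $\Delta_K$.
\begin{enumerate}
\item[(a)] No method attains loss $\varepsilon$ in time
$O(N^{cH^2/\sqrt\varepsilon})$.
\item[(b)] No method fits arbitrary demonstrations to within $\varepsilon$ in
time $O(N^{cH^2/\varepsilon})$.
\end{enumerate}
Both hold for deterministic instances with binary features, one occluded
stretch of $\lceil H\rceil$ steps, and only three possible observed
trajectories.
\end{thm}

In these instances the learner sees only which of three exits the expert
takes from a hidden region. The weights describe partial assignments for $s$
groups of clauses. Consistent assignments increase the variance of the return
among the hidden routes to one exit, which changes the log-odds of that exit
by order $H^2/s$. An arbitrary demonstration can make the likelihood sensitive
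to this change at first order. A demonstration drawn from the model is
sensitive to it at second order. This accounts for the two exponents.

\subsection{Methods}\label{sec:methods}

Fix an integer $s\ge1$. An \emph{anchor} is an average of $s$ vertices of
$\Delta_K$, with repetitions allowed, so there are at most $K^s$ anchors. The
anchor of highest likelihood is within $H^2/(8s)$ of the optimum
(Section~\ref{app:upper}), which matches Theorem~\ref{thm:lower}(b). To match
part~(a), we must square this error.

For an anchor $\alpha$ and $\theta\in\Delta_K$, define
\begin{align*}
u_\theta(X)&=(\theta-\alpha)\cdot(\Phi(X)-\E_\alpha\Phi), &
v_\theta(Y)&=\E_\alpha[u_\theta|Y],\\
r_\theta(Y)&=P_\theta(Y)/P_\alpha(Y), &
\Psi(\theta)&=\E_\alpha\,\psi(u_\theta),\quad\text{where }\psi(u)=u^4e^{2|u|}.
\end{align*}
Write $\|\cdot\|$ for the norm of $L^2(P_\alpha)$. The function $1+v_\theta$ is
the linearization of $r_\theta$ at $\alpha$. The convex penalty $\Psi$ controls
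its error.

\begin{lem}[Linearization]\label{lem:lin}
If $\Psi(\theta)\le1$, then $\|r_\theta-1-v_\theta\|^2\le2\Psi(\theta)$. If also
$\Psi(\theta')\le1$, then for an absolute constant $C$,
\[
\KL(P_\theta\|P_{\theta'})\le
C\left(\|v_\theta-v_{\theta'}\|^2+\Psi(\theta)+\Psi(\theta')\right).
\]
\end{lem}

Because $\psi$ vanishes to fourth order, the penalty of the true weights at a
suitable anchor decreases as $1/s^2$.

\begin{lem}[Good anchor]\label{lem:anchor}
If $s\ge H^2$, then every $\theta_E\in\Delta_K$ has an anchor for which
$\Psi(\theta_E)\le CH^4/s^2$, where $C$ is an absolute constant.
\end{lem}

These lemmas suggest the following method, which we call \emph{anchored
scoring}. Its correction is a penalized form of the classical one-step Fisher
scoring estimator~\cite[Section~5.7]{vdV98}.

\medskip\noindent\textbf{Accumulate.} For every anchor $\alpha$, keep the
running average
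$\hat g_\alpha=\frac1n\sum_i\E_\alpha[\Phi|Y_i]-\E_\alpha\Phi$. This is the
statistic of incremental LME, centered, with the imputation weights held at
$\alpha$. It can be updated exactly in each session.

\medskip\noindent\textbf{Correct.} For every anchor, approximately minimize
the convex function
\begin{equation}\label{eq:program}
F_\alpha(\theta)=\|v_\theta\|^2-2(\theta-\alpha)\cdot\hat g_\alpha+\Psi(\theta)
\end{equation}
over $\Delta_K$. The first and last terms are estimated by simulating
$P_\alpha$.

\medskip\noindent\textbf{Select.} Evaluate the resulting candidates on the
demonstration, and return one of highest likelihood.

\begin{thm}[Time sufficient for normalized weights]\label{thm:upper}
There is an absolute constant $C$ such that the following hold over
$\Delta_K$, for all instances and all fixed $\gamma,\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Given
$n\ge CH^2\varepsilon^{-2}\left(K\ln(2H/\varepsilon)+\ln(1/\delta)\right)$
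independent observed trajectories from $P_{\theta_E}$, anchored scoring returns
$\theta$ with $\Loss(\theta)\le\varepsilon$ with probability at least
$1-\delta$, in time $K^{CH^2/\sqrt\varepsilon}\,\mathrm{poly}(N,n)$.
\item[(b)] Search over anchors fits arbitrary demonstrations to within
$\varepsilon$ in time $K^{\lceil H^2/\varepsilon\rceil}\,\mathrm{poly}(N)$.
\end{enumerate}
The polynomials have absolute degree. Their coefficients may depend on
$\gamma$ and $\varepsilon$.
\end{thm}

Theorem~\ref{thm:upper} needs no assumption on the amount of occlusion, the
identifiability of the weights, or the quality of an initial estimate.
Together with Theorem~\ref{thm:lower}, it gives the exponents in the
introduction.

\section{Concluding Remarks}

Under standard complexity assumptions, running time limits the likelihood
guarantees available to IRL under occlusion. Over $[0,1]^K$, a single hidden
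bit prevents any constant-factor improvement on the worst-case guarantee of
zero weights. Over the simplex, the optimal exponent is of order
$H^2/\sqrt\varepsilon$ for an expert that follows the model and
$H^2/\varepsilon$ otherwise, for $\gamma\ge1/2$ and small $\varepsilon$.

These are worst-case results about returning reward weights. They do not
conflict with the success of incremental LME on a patrolling task with six
features, and predicting the observed trajectories without a reward function
is easy on our hard instances. Anchored scoring serves to identify the
exponent; we do not claim that it is practical. It remains open whether the
same exponents hold for normalized weights when only one bit is hidden.

\begin{thebibliography}{99}\small

\bibitem{AIM14} S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz.
AM with multiple Merlins. In \emph{CCC}, 2014.

\bibitem{AW92} N.~Abe and M.~K. Warmuth.
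On the computational complexity of approximating distributions by
probabilistic automata. \emph{Machine Learning}, 9, 1992.

\bibitem{ALMSS98} Sanjeev Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{J. ACM}, 45(3), 1998.

\bibitem{ADB18} Saurabh Arora, P.~Doshi, and B.~Banerjee.
A framework and method for online inverse reinforcement learning.
arXiv:1805.07871, 2018.

\bibitem{ADB21} Saurabh Arora, P.~Doshi, and B.~Banerjee.
I2RL: online inverse reinforcement learning under occlusion.
\emph{Autonomous Agents and Multi-Agent Systems}, 35(1), 2021.

\bibitem{Barman15} S.~Barman.
Approximating Nash equilibria and dense bipartite subgraphs via an
approximate version of Carath\'eodory's theorem. In \emph{STOC}, 2015.

\bibitem{BT03} A.~Beck and M.~Teboulle.
Mirror descent and nonlinear projected subgradient methods for convex
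optimization. \emph{Operations Research Letters}, 31(3), 2003.

\bibitem{Bogert16} K.~Bogert, J.~F.-S. Lin, P.~Doshi, and D.~Kulic.
Expectation-maximization for inverse reinforcement learning with hidden data.
In \emph{AAMAS}, 2016.

\bibitem{BKW15} M.~Braverman, Y.~K. Ko, and O.~Weinstein.
Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the
exponential time hypothesis. In \emph{SODA}, 2015.

\bibitem{Dinur16} I.~Dinur.
Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover.
ECCC TR16-128, 2016.

\bibitem{DM18} I.~Dinur and P.~Manurangsi.
ETH-hardness of approximating 2-CSPs and directed Steiner network.
In \emph{ITCS}, 2018.

\bibitem{Feige98} U.~Feige.
A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

\bibitem{LMM03} R.~J. Lipton, E.~Markakis, and A.~Mehta.
Playing large games using simple strategies. In \emph{ACM EC}, 2003.

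\bibitem{Mai19} T.~Mai, Q.~P. Nguyen, K.~H. Low, and P.~Jaillet.
Inverse reinforcement learning with missing data. arXiv:1911.06930, 2019.

\bibitem{MR17} P.~Manurangsi and P.~Raghavendra.
A birthday repetition theorem and complexity of approximating dense CSPs.
In \emph{ICALP}, 2017.

\bibitem{Ng00} A.~Ng and S.~Russell.
Algorithms for inverse reinforcement learning. In \emph{ICML}, 2000.

\bibitem{PY91} C.~H. Papadimitriou and M.~Yannakakis.
Optimization, approximation, and complexity classes.
\emph{J. Computer and System Sciences}, 43(3), 1991.

\bibitem{Pisier81} G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem{PV88} L.~Pitt and L.~G. Valiant.
Computational limitations on learning from examples.
\emph{J. ACM}, 35(4), 1988.

\bibitem{Raz98} R.~Raz.
A parallel repetition theorem. \emph{SIAM J. Computing}, 27(3), 1998.

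\bibitem{SK26} A.~Schlaginhaufen and M.~Kamgarpour.
Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

\bibitem{TD18} C.~Tosh and S.~Dasgupta.
Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard.
\emph{J. Machine Learning Research}, 18, 2018.

\bibitem{vdV98} A.~W. van der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Ziebart08} B.~D. Ziebart, A.~Maas, J.~A. Bagnell, and A.~K. Dey.
Maximum entropy inverse reinforcement learning. In \emph{AAAI}, 2008.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

In each reduction, we stop the assumed method at its time bound and reject if
it has not returned valid weights.

\section{Proof of Theorem~\ref{thm:bit}}

Put $\delta=\lambda/8$ and $k=2+\log_2(1/\delta)$. Take a Label Cover instance
with $\eta<\delta/(2k^2)$ and the corresponding constant $q$, and let
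$\beta=1/(4q)$.

\paragraph{The instance.}
For edges $e=(u,v)$ and $e'=(u',v)$ with a common endpoint in $V$, and for
$B\subseteq[q]$, define the \emph{constraint}
\[
C(e,e',B)=\{(u,\sigma):\pi_e(\sigma)\in B\}\cup
\{(u',\sigma):\pi_{e'}(\sigma)\notin B\}.
\]
We allow $e=e'$, which gives $\{u\}\times[q]$. If a labeling satisfies all
edges, then each constraint contains exactly one pair of the form
$(u,\sigma_u)$.

A \emph{test} is a pair $(u,A)$ with $u\in U$ and $A\subseteq[q]$. A
\emph{decoy} is a pair $(C,j)$ with $C$ a constraint and $j\in[4q]$. Let $d$ be
the least integer such that $2^d$ exceeds the total number of tests and
decoys. Put
\[
T=\lceil d/\delta\rceil,\qquad W=\lceil4^d\gamma^{-T}\rceil .
\]
Each pair $(u,\sigma)\in U\times[q]$ has $4qW$ features, called its
\emph{copies}, divided into $4q$ blocks of size $W$.

The first $d$ actions choose a leaf of a binary tree. Each test and each decoy
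has one leaf, and the remaining leaves lead to an absorbing sink. From the
leaf of a test or decoy, a private corridor leads to a final state, reached at
time $T$.
\begin{itemize}
\item In the corridor of a test $(u,A)$, one action advances and the other
leads to the sink. The final state is occluded. One of its actions activates
all copies of the pairs in $\{u\}\times A$. The other activates all copies of
the pairs in $\{u\}\times A^c$.
\item In the corridor of a decoy $(C,j)$, both actions advance. Both actions of
the final state activate all copies of the pairs in $C$, except those in
block $j$.
\end{itemize}
All other states are visible, and all other feature values are zero. We
identify a test with the observed trajectory that reaches its final state.
This observed trajectory has two completions, whereas $2^{T-d}$ trajectories
reach each decoy. Since $\gamma,\delta,q$ are fixed, $N=2^{O(d)}$ is polynomial
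in the size of the Label Cover instance. Also $K\ge4^d$.

\paragraph{Satisfiable instances.}
Let $\theta_E$ be one on all copies of the pairs $(u,\sigma_u)$ of a satisfying
labeling, and zero elsewhere. Put $M=4qW\gamma^T$, so that $\beta M\ge4^d$.
Every test has unnormalized probability $e^M+1$. Every trajectory that is not
a completion of a test has return at most $(1-\beta)M$. Hence $P_{\theta_E}$ is
within total variation distance $2^Te^{-4^d}$ of the uniform distribution
$\mathcal U$ on tests. Polynomially many draws from $P_{\theta_E}$ can therefore
be replaced by draws from $\mathcal U$, changing any probability by $o(1)$.
For large $d$, each test has probability at least $2^{-d-1}\ge2^{-2\delta T}$
under $P_{\theta_E}$.

\paragraph{Instances of value at most $\eta$.}
We claim that, for every $\theta\ge0$,
\begin{equation}\label{eq:low}
P_\theta(Y)\le2^{d+1-T}\quad\text{for all but a $\delta$ fraction of the tests }Y.
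\end{equation}
Let $p(u,\sigma)$ be $\gamma^T$ times the total weight of the copies of
$(u,\sigma)$. Extend $p$ additively to sets, write
$p_u(A)=p(\{u\}\times A)$, and let $R$ be the maximum of $p(C)$ over
constraints. In a maximizing constraint, some block carries at most a $\beta$
fraction of the weight. The decoy that omits this block gives
\[
Z(\theta)\ge2^{T-d}e^{(1-\beta)R}.
\]
Call a test $(u,A)$ \emph{high} if $\max\{p_u(A),p_u(A^c)\}>(1-\beta)R$. Any
other test has unnormalized probability at most $2e^{(1-\beta)R}$, and so
satisfies the inequality in~\eqref{eq:low}. It remains to bound the fraction of
high tests. There are none if $R=0$, so assume $R>0$.

Let $S_u=\{\sigma:p(u,\sigma)\ge\beta R\}$. Suppose that $(u,A)$ is high. Since
$p_u([q])\le R$, one of $A,A^c$ has mass below $\beta R$, and $S_u$ lies in the
other. Moreover,
\[
p_u(S_u)>(1-\beta-q\beta)R\ge R/2 .
\]
Call $u$ \emph{good} if at least a $\delta/2$ fraction of its tests are high.
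For good $u$ we get $2^{1-|S_u|}\ge\delta/2$, so $1\le|S_u|\le k$. If
$e=(u,v)$ and $e'=(u',v)$ have distinct good endpoints $u,u'$, then
$\pi_e(S_u)$ and $\pi_{e'}(S_{u'})$ intersect. Otherwise the constraint
$C(e,e',\pi_e(S_u))$ would have mass greater than $R$.

Label each good $u$ uniformly from $S_u$. For each $v$ with a good neighbor,
fix one such neighbor $u'$, joined by $e'$, and independently label $v$
uniformly from $\pi_{e'}(S_{u'})$. Every edge at a good vertex is then
satisfied with probability at least $1/k^2$. If more than a $\delta$ fraction
of tests were high, at least a $\delta/2$ fraction of $U$ would be good. Some
labeling would then satisfy a fraction $\delta/(2k^2)>\eta$ of the edges. This
contradiction proves~\eqref{eq:low}.

\paragraph{The decision procedure.}
Run the assumed method on independent draws from $\mathcal U$, and let
$\theta$ be its output. If the instance is satisfiable, then with probability
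at least $2/3-o(1)$,
\[
LL(\theta|\Ycal)\ge-(2\delta+1-\lambda)T\ln2=-(1-6\delta)T\ln2 .
\]
Suppose that its value is at most $\eta$. There are at most $2^d$ tests and
$n\ge4^d$ draws, so the expected total variation distance between the
empirical distribution and $\mathcal U$ is at most $2^{-d/2}$. With probability
$1-o(1)$ this distance is at most $\delta$. On that event,~\eqref{eq:low} gives,
simultaneously for all $\theta\ge0$,
\[
LL(\theta|\Ycal)\le-(1-2\delta)(T-d-1)\ln2\le-(1-4\delta)T\ln2 .
\]
Comparing $LL(\theta|\Ycal)$ with $-(1-5\delta)T\ln2$ distinguishes the cases.

For total variation, compute instead the overlap
$\sum_{Y}\min\{P_\theta(Y),\mathcal U(Y)\}$, summed over tests. In the
satisfiable case it is at least $8\delta-o(1)$, with probability at least
$2/3-o(1)$. In the other case,~\eqref{eq:low} bounds it by
$\delta+2^{2d+1-T}=\delta+o(1)$. Either method would thus give
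$\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

Let $s$ be an even integer, chosen below as a function of $\gamma$ and
$\varepsilon$. It stays fixed as the number $m$ of clauses in a Gap-ETH formula
grows. Constants $c_1,c_2,\dots$ and those in $O(\tau^2)$ are absolute.

\paragraph{Grouping the clauses.}
Join two clauses by an edge if they share a variable. This graph has degree
at most $3D$. Assign the clauses independently and uniformly to $s$ groups.
The expected size of a group is $m/s$, and the expected number of edges
between two given groups is at most $3Dm/s^2$. Both counts have variance
$O(m)$, because the degree is bounded. By Chebyshev's inequality, with
probability $1-o(1)$ every group has at most $2m/s$ clauses and every two
groups are joined by at most $4Dm/s^2$ edges. Assume this from now on. Two
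groups then share at most $12Dm/s^2$ variables.

Let $\Sigma_j$ be the set of assignments to the variables of group $j$ that
satisfy all its clauses, so $|\Sigma_j|\le2^{6m/s}$. Reject if some $\Sigma_j$
is empty. Given $\sigma_j\in\Sigma_j$ for each $j$, say that two groups
\emph{conflict} if their assignments differ on a shared variable.

If the formula is far, at least a fraction $\rho=\eta_0/(4D)$ of the pairs of
groups conflict, for every such choice. Indeed, give each variable the value
assigned by the group of the first clause containing it. At least $\eta_0m$
clauses are violated, and each is incident to an edge between conflicting
groups. There are thus at least $\eta_0m/2$ such edges, and at least
$\eta_0s^2/(8D)\ge\rho\binom s2$ conflicting pairs.

\paragraph{The instance.}
There is one feature for each $(j,\sigma)$ with $\sigma\in\Sigma_j$. If
necessary, duplicate a feature so that $K\ge m$. Weights on duplicates simply
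add, so we ignore them below. Define two random sign vectors indexed by the
features.
\begin{itemize}
\item For $\xi^1$, draw an independent uniform sign for each group $j$, and
assign it to every $(j,\sigma)$.
\item For $\xi^2$, draw a uniform perfect matching of the groups. For each
matched pair $e$, draw an independent uniform affine function $f_e$ over
$\mathbb F_2$ of the variables shared by the pair. For $j\in e$, set
$\xi^2_{j,\sigma}=(-1)^{f_e(\sigma)}$.
\end{itemize}
Both are functions of a uniform element $\omega$ of a set $\Omega$, whose
elements consist of a matching and $\lceil6Dm/s\rceil+s$ bits.

Put $\ell=\lceil H\rceil$, $T=\ell+1$, and
$t=\frac12\sum_{i=1}^\ell\gamma^i$. Since $\gamma\ge1/2$ and
$\gamma^\ell\le1/e$, we have $H/7\le t\le H/2$. The start state has one action
for each $(i,\omega)\in\{0,1,2\}\times\Omega$. This action begins a private
route with no further choices, which reaches exit $i$ at time $T$. Only the
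three exits are visible, and they have zero features.

For $i=1,2$, the feature vector at times $1,\dots,\ell$ is
$(\mathbf 1+\xi^i(\omega))/2$. For $\theta\in\Delta_K$, the return is
$t+t\,\theta\cdot\xi^i(\omega)$. For $i=0$, all features equal one during an
initial segment of the route and zero afterwards. Choose the segment so that
the return is $t+\kappa$ with $|\kappa|\le1$. This return does not depend on
$\theta$. The exit probabilities are therefore
\begin{equation}\label{eq:exits}
P_\theta\ \propto\ (e^\kappa,\,e^{x_1},\,e^{x_2}),\qquad
x_i=x_i(\theta)=\ln\E\,e^{t\,\theta\cdot\xi^i}\in[0,t].
\end{equation}
The size of the instance, and the time to construct it, are
$O(2^{c_1m/s})$, with a leading factor depending on $s$ and $\gamma$.

\paragraph{Satisfiable formulas.}
Let $\theta_E$ put weight $1/s$ on the restriction of one satisfying assignment
to each group. Matched groups then receive equal signs in $\xi^2$. Writing
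$\tau=t^2/(2s)$, the values $x_i^*=x_i(\theta_E)$ are
\[
x_1^*=s\ln\cosh(t/s)=\tau+O(\tau^2),\qquad
x_2^*=\tfrac s2\ln\cosh(2t/s)=2\tau+O(\tau^2).
\]
They depend on neither the assignment nor the formula. Let $P^*$ be the
distribution that they define through~\eqref{eq:exits}. Set $a=\rho/8$ and
\[
\Lambda(\theta)=ax_2(\theta)-x_1(\theta),\qquad
\Lambda^*=ax_2^*-x_1^*=(2a-1)\tau+O(\tau^2).
\]

\begin{lem}[Separation]\label{lem:sep}
There are absolute constants $c_2,\tau_0>0$ such that, if $\tau\le\tau_0$ and
the formula is far, then $\Lambda(\theta)\le\Lambda^*-c_2\tau$ for every
$\theta\in\Delta_K$.
\end{lem}

\begin{proof}
Let $\mu_j$ be the total weight of group $j$, so
$x_1=\sum_j\ln\cosh(t\mu_j)$. Condition on the matching and on the linear
parts of the functions $f_e$. Then $\theta\cdot\xi^2=\sum_e\pm z_e$ with
independent uniform signs, where $|z_e|\le\mu_j+\mu_{j'}$ for $e=\{j,j'\}$.

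For real $y,y'$, Cauchy--Schwarz gives
\[
1+\tanh y\tanh y'\le\sqrt{(1+\tanh^2y)(1+\tanh^2y')}\le\cosh y\cosh y'.
\]
Hence $\cosh(y+y')\le\cosh^2y\,\cosh^2y'$, and it follows that $x_2\le2x_1$. If
$x_1\ge4\tau$, then $\Lambda(\theta)\le-x_1/2\le-2\tau$, which suffices.

Assume that $x_1<4\tau$. For small $\tau_0$, this forces $t\mu_j\le1$ for all
$j$. On $[0,1]$ we have $\ln\cosh y\ge y^2/2-y^4/12\ge y^2/3$, so
$t^2\sum_j\mu_j^2\le12\tau$. Define $\zeta\ge0$ by
$\sum_j(\mu_j-1/s)^2=\zeta^2/s$. Then $\sum_j\mu_j^2=(1+\zeta^2)/s$, and
\begin{equation}\label{eq:x1}
x_1\ge\tau(1+\zeta^2)-O(\tau^2).
\end{equation}
Let $Q(\theta)=\E(\theta\cdot\xi^2)^2=\E\sum_ez_e^2$, a positive semidefinite
quadratic form. We have $\cosh y\le e^{y^2/2}$ and
$\frac{t^2}2\sum_ez_e^2\le t^2\sum_j\mu_j^2\le12\tau$. Therefore
\begin{equation}\label{eq:x2}
x_2\le\E\exp\Big(\frac{t^2}2\sum_ez_e^2\Big)-1\le\tau sQ(\theta)+O(\tau^2).
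\end{equation}

Rescale each group of $\theta$ to have weight $1/s$, distributing that weight
arbitrarily if $\mu_j=0$, and call the result $\theta'$. It is a convex
combination of vectors that put weight $1/s$ on one assignment per group. At
such a vector, a matched pair contributes $4/s^2$ to $Q$ if it does not
conflict. If it conflicts, it contributes $2/s^2$, because a uniform affine
function takes independent values at distinct points. All pairs are equally
likely to be matched, so convexity gives
\[
Q(\theta')\le\frac s2\cdot\frac{4-2\rho}{s^2}=\frac{2-\rho}s .
\]
The part of $\theta-\theta'$ in group $j$ has $\ell_1$ norm $|\mu_j-1/s|$, so
$Q(\theta-\theta')\le2\zeta^2/s$. The triangle inequality for $\sqrt Q$ and
Cauchy--Schwarz now yield
\[
sQ(\theta)\le\big(\sqrt{2-\rho}+\sqrt2\,\zeta\big)^2
\le\frac{2-\rho}{1-2a}+\frac{\zeta^2}a
\le2-\frac\rho2+\frac{\zeta^2}a .
\]
Combining this with~\eqref{eq:x1} and~\eqref{eq:x2}, the terms in $\zeta^2$
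cancel and $\Lambda(\theta)\le\Lambda^*-a\rho\tau/2+O(\tau^2)$. Taking
$\tau_0$ small completes the proof.
\end{proof}

\paragraph{Part (a).}
For $\tau\le\tau_0$, the three entries of $P^*$ are bounded below by an
absolute constant. Since $x_i=\kappa+\ln(P_\theta(i)/P_\theta(0))$, the value
of $\Lambda$ is a Lipschitz function of the exit distribution in a neighborhood
of $P^*$, with absolute radius and Lipschitz constant. For a far formula,
Lemma~\ref{lem:sep} thus places every $P_\theta$ at total variation distance
$\Omega(\tau)$ from $P^*$. By Pinsker's inequality,
\[
\KL(P^*\|P_\theta)\ge c_3\tau^2\qquad\text{for all }\theta\in\Delta_K .
\]
Let $s$ be the largest even integer with $c_3\tau^2\ge4\varepsilon$. If
$\varepsilon_0$ is small enough, such an $s$ exists, $\tau\le\tau_0$, and
$s\ge c_4H^2/\sqrt\varepsilon$.

Run the assumed method on draws from $P^*$. Accept if its output satisfies
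\[
\frac1n\sum_{i=1}^n\ln\frac{P^*(Y_i)}{P_\theta(Y_i)}\le2\varepsilon .
\]
For a satisfiable formula, the left side is $\Loss(\theta)$, so we accept with
probability at least $2/3-o(1)$. For a far formula, the left side is
$\KL(P^*\|P_\theta)+o(1)$ uniformly in $\theta$, with probability $1-o(1)$.
This is because there are three outcomes, the logarithms are $O(H)$, and
$n\ge m$. We then reject.

If the method takes time $O(N^{cH^2/\sqrt\varepsilon})$, the whole procedure
takes time
\[
\big(2^{c_1m/s}+2^{cc_1m/c_4}\big)^{O(1)},
\]
with an absolute constant in the outer exponent. For sufficiently small
absolute $c$ and $\varepsilon_0$, this is $O(2^{c_0m})$, contradicting Gap-ETH.

\paragraph{Part (b).}
Let $p=1/(e^\kappa+2)$ and $A(x)=\ln(e^\kappa+e^{x_1}+e^{x_2})$. The gradient of
$A$ at zero is $(p,p)$, and its Hessian lies between zero and the identity.
Hence
\[
0\le A(x)-A(0)-p(x_1+x_2)\le x_1^2+x_2^2 .
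\]
Consider a demonstration with exit frequencies $(1-p(1+a),\,0,\,p(1+a))$. For
an explicit number $L_0$ that does not depend on $\theta$,
\[
L_0+p\Lambda(\theta)-x_1^2-x_2^2\ \le\ LL(\theta|\Ycal)\ \le\ L_0+p\Lambda(\theta).
\]
The optimum is at least $L_0+p\Lambda^*-O(\tau^2)$ for a satisfiable formula,
and at most $L_0+p\Lambda^*-pc_2\tau$ for a far one. After decreasing $\tau_0$,
these bounds differ by at least $c_5\tau$. Rounding the frequencies to those
of a list of $m$ trajectories changes $LL$ by $O(H/m)$, uniformly in $\theta$.

Let $s$ be the largest even integer with $c_5\tau\ge4\varepsilon$. For small
$\varepsilon_0$ we have $\tau\le\tau_0$ and $s\ge c_6H^2/\varepsilon$. The
likelihood of an $\varepsilon$-optimal output then distinguishes the two cases.
The running time calculation is the same as in part~(a).\hfill$\square$

\section{Proofs for Section~\ref{sec:methods}}\label{app:upper}

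In this section, $C$ denotes an absolute constant that may change from line
to line.

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Drop the subscript $\theta$. We have $\E_\alpha u=0$ and
$r=\E_\alpha[e^u|Y]/z$, where $z=\E_\alpha e^u$. Write $e^u=1+u+h$. Then
$0\le h\le\frac12u^2e^{|u|}=\frac12\sqrt{\psi(u)}$, so
\[
\|h\|\le\tfrac12\sqrt\Psi,\qquad 1\le z\le1+\tfrac12\sqrt\Psi\le\tfrac32 .
\]
Jensen's inequality gives $\E_\alpha v^4\le\E_\alpha u^4\le\Psi$, and hence
$\|1+v\|^2=1+\|v\|^2\le2$. The remainder $d=r-1-v$ satisfies
\[
d=\frac{(1+v)(1-z)+\E_\alpha[h|Y]}z,\qquad
\|d\|\le\frac{\sqrt2+1}2\sqrt\Psi\le\sqrt{2\Psi}.
\]
This is the first claim.

Use primes for the quantities belonging to $\theta'$. The divergence equals
$\E_\alpha J$, where $J=r\ln(r/r')-r+r'$. By Jensen's inequality,
$r'\ge\frac23e^{v'}$. Where $v'\ge-1$, the bound $\ln y\le y-1$ gives
\[
J\le(r-r')^2/r'\le5(r-r')^2\le15\big((v-v')^2+d^2+d'^2\big).
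\]
Where $v'<-1$, we have $\ln(1/r')\le2|v'|$, and therefore
\[
J\le r^2+2r|v'|+r'\le C(1+v^2+v'^2+d^2+d'^2)\le C(v^4+v'^4+d^2+d'^2).
\]
The last step uses $1\le v'^2\le v'^4$ and $v^2\le1+v^4$. Taking expectations
proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Let $\alpha$ be the average of $s$ independent vertices of $\Delta_K$, drawn
with probabilities $\theta_E$. Put $w(X)=(\theta_E-\alpha)\cdot\Phi(X)$ and
$\sigma^2=H^2/s\le1$. For each fixed $X$, Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
\E\,e^{yw(X)}\le e^{y^2H^2/(8s)}\qquad(y\in\mathbb R),
\end{equation}
where the expectation is over $\alpha$. Thus $\E w^8\le C\sigma^8$ and
$\E e^{6|w|}\le C$, and Cauchy--Schwarz gives $\E[w^4e^{3|w|}]\le C\sigma^4$.
Averaging over $X\sim P_{\theta_E}$, we can fix an anchor with
\[
\E_{\theta_E}[w^4e^{3|w|}]\le C\sigma^4 .
\]
On complete trajectories, $P_\alpha/P_{\theta_E}=e^{-w}/\E_{\theta_E}e^{-w}$.
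The denominator is at least $\exp(-\E_{\theta_E}w)\ge e^{-C\sigma}$. It follows
that $\E_\alpha\psi(w)\le C\sigma^4$.

Finally, $u_{\theta_E}=w-\bar w$, where $\bar w=\E_\alpha w$ and
$|\bar w|\le C\sigma$. We have
\[
\psi(w-\bar w)\le8e^{2|\bar w|}(w^4+\bar w^4)e^{2|w|},\qquad
e^{2|w|}\le e^2+\psi(w).
\]
Taking expectations gives $\Psi(\theta_E)\le C\sigma^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $\eta=c'\varepsilon$ for a small absolute constant $c'\le1/8$, and let
$s=\lceil CH^2/\sqrt\eta\rceil$. By Lemma~\ref{lem:anchor}, some anchor $\alpha$
has $\Psi(\theta_E)\le\eta$. This anchor does not depend on the data. Because
of the selection step, it suffices to show that its candidate has loss at
most $\varepsilon$.

\emph{The population objective.}
Put $g(Y)=\E_\alpha[\Phi|Y]-\E_\alpha\Phi$, so that
$v_\theta=(\theta-\alpha)\cdot g$. Since $\E_\alpha g=0$, we have
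$\E_{\theta_E}v_\theta=\E_\alpha[(r_{\theta_E}-1)v_\theta]$. Replacing
$\hat g_\alpha$ by its expectation in~\eqref{eq:program} therefore gives, up to
an additive constant,
\[
G(\theta)=\|v_\theta-(r_{\theta_E}-1)\|^2+\Psi(\theta).
\]
Lemma~\ref{lem:lin} shows that $G(\theta_E)\le3\eta$.

\emph{Estimation and optimization.}
The coordinates of $g$ lie in $[-H,H]$. For the stated $n$, Hoeffding's
inequality gives $\|\hat g_\alpha-\E_{\theta_E}g\|_\infty\le\eta/4$ with
probability at least $1-\delta/3$. Since $\|\theta-\alpha\|_1\le2$, the linear
term of~\eqref{eq:program} then has error at most $\eta$.

For each simulated trajectory, $v_\theta^2+\psi(u_\theta)$ is convex in $\theta$.
It is also bounded and $\ell_1$-Lipschitz on $\Delta_K$, with constants that
depend only on $\gamma$. For $0<y\le1$, the simplex has an $\ell_1$-net of
radius $y$ with at most $(3/y)^K$ points. By Hoeffding's inequality on such a
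net, $O_{\gamma,\varepsilon}(K+\ln(1/\delta))$ simulations estimate
$\|v_\theta\|^2+\Psi(\theta)$ to within $\eta$ for all $\theta$, with probability
at least $1-\delta/3$.

On the simplex, exponentiated gradient descent minimizes a convex function
whose gradients have sup-norm at most $L$ to within $\eta$ in
$O(L^2\eta^{-2}\ln(2K))$ iterations~\cite{BT03}. Apply it to the estimated
objective, for which $L$ depends only on $\gamma$. The resulting candidate
$\hat\theta$ satisfies
\[
G(\hat\theta)\le G(\theta_E)+5\eta\le8\eta\le1 .
\]
Hence $\Psi(\hat\theta)\le8\eta$ and
$\|v_{\hat\theta}-v_{\theta_E}\|^2\le2(8\eta+2\eta)$. By Lemma~\ref{lem:lin},
$\KL(P_{\theta_E}\|P_{\hat\theta})\le C\eta\le\varepsilon/2$ when $c'$ is small
enough.

\emph{From divergence to loss.}
The gradient of $\ln P_\theta(Y)$ is $\E_\theta[\Phi|Y]-\E_\theta\Phi$. Thus
$\ln(P_{\theta_E}(Y)/P_\theta(Y))$ is $H$-Lipschitz in $\ell_1$, and is bounded
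in absolute value by $2H$ on $\Delta_K$. Apply Hoeffding's inequality with
accuracy $\varepsilon/4$ on a net of radius $\varepsilon/(8H)$. For the stated
$n$, with probability at least $1-\delta/3$,
\[
\sup_{\theta\in\Delta_K}
\big|\Loss(\theta)-\KL(P_{\theta_E}\|P_\theta)\big|\le\varepsilon/2 .
\]
All three events hold with probability at least $1-\delta$, and then
$\Loss(\hat\theta)\le\varepsilon$. The work for each of the at most $K^s$
anchors is polynomial in $N$ and $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $\theta^*$ maximize $LL$ over $\Delta_K$, and let $\alpha$ be the average of
$s$ independent vertices drawn with probabilities $\theta^*$. The function
$LL(\theta|\Ycal)+\ln Z(\theta)$ is an average of log-sum-exp functions, and so
is convex. Its expected value at $\alpha$ is therefore at least its value at
$\theta^*$. Inequality~\eqref{eq:hoeffding} holds for every $s\ge1$, with
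$\theta^*$ in place of $\theta_E$, and gives
\[
\E\ln Z(\alpha)\le\ln\E Z(\alpha)\le\ln Z(\theta^*)+\frac{H^2}{8s}.
\]
Some anchor thus has $LL(\alpha|\Ycal)\ge LL(\theta^*|\Ycal)-H^2/(8s)$. Take
$s=\lceil H^2/\varepsilon\rceil$ and evaluate every anchor.
\end{proof}

\end{document}
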